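# SHARP BALANCE EXPONENTS FOR THE FIEDLER VECTOR OF A LAPLACIAN TENSOR OF ORDER AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Qi, and Zhang [*SIAM J. Sci. Comput.*, 39 (2017), pp. A2508–A2537] partition an even-uniform hypergraph by the Fiedler vector of a normalized Laplacian tensor. We determine how unbalanced the signs of this vector can be. Fix an even $k\ge4$ and a connected $k$-uniform hypergraph on $n$ vertices. If the hypergraph is unweighted, each sign occurs at $\Omega(n^{k(k-2)/(2(k-1)(2k-1))})$ vertices. If its degrees are also bounded, the exponent rises to $(k-1)/(2k-1)$. If it is weighted, with degrees within a constant factor of one another and Cheeger constant $h$, each sign occurs at $\Omega(h^{k/(k-2)}n)$ vertices. These bounds hold for every local minimizer of the variational problem defining the Fiedler vector. We construct hypergraphs showing that all three exponents are optimal, even for global minimizers. In contrast, the Fiedler vector of the clique expansion may split off only $k$ vertices, both in the unweighted case and in the weighted case with comparable degrees and $h$ bounded below.

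**Key words.** balanced partition, Cheeger constant, Fiedler vector, hypergraph partitioning, Laplacian tensor, Z-eigenvector

**AMS subject classifications.** 05C50, 05C65, 15A18, 15A69

## 1. Introduction.

A spectral method divides a set of objects according to the entries of an eigenvector. It is of little use for clustering if one part consists of a few outliers, and its recursive use becomes expensive if every step removes only a few objects. Hence one wants to know how small the smaller part can be.

For graphs, division by the signs of the second Laplacian eigenvector goes back to Fiedler [10], and Shi and Malik [16] used normalization to discourage small parts. Neither version guarantees balance. In 2021, Kim and Kirkland [13] characterized the graphs having a Fiedler vector in which one sign occurs only once. For the normalized Laplacian matrix, see Examples 1 and 2 below. Balance is known under additional assumptions, for instance for eigenvectors of dense random graphs [12]. For the graph $p$-Laplacian, the nodal theorems of Tudisco and Hein [17] and Deidda, Putti, and Tudisco [9] concern the number of sign domains rather than their sizes.

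A hypergraph can be treated by replacing its edges with cliques [1], or by working with a tensor. In 2012, Hu and Qi [11] introduced a Laplacian tensor for even-uniform hypergraphs. In 2017, Chen, Qi, and Zhang [7] normalized this tensor and defined the Fiedler vector through its second smallest Z-eigenvalue $\lambda_1$. They proved $\lambda_1\le 2^{k/2}h_G$, where $k$ is the edge size and $h_G$ is the Cheeger constant. They motivated the normalization by balance and robustness to outliers [7, section 2.1], but did not estimate the sizes of the parts. We know of no earlier nontrivial worst-case estimate of these sizes.

In this paper, we prove such estimates and show that their exponents cannot be improved. Let $k\ge4$ be even, and let the hypergraph be connected with $n$ vertices. Table 1 gives the guaranteed number of entries of each sign, up to a factor depending only on $k$ and on the bound assumed in the first column.

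TABLE 1. *Guaranteed size of the smaller part.*

| Hypergraphs | Size | $k=4$ | Lower bound | Optimality |
|---|---|---|---|---|
| weighted, bounded ratio of degrees | $h_G^{k/(k-2)}\,n$ | $h_G^2\,n$ | Theorem 3.2 | Theorem 4.3 |
| unweighted | $n^{\frac{k(k-2)}{2(k-1)(2k-1)}}$ | $n^{4/21}$ | Theorem 3.3 | Theorem 4.2 |
| unweighted, bounded degrees | $n^{\frac{k-1}{2k-1}}$ | $n^{3/7}$ | Theorem 3.4 | Theorem 4.4 |

The first two guarantees have no counterpart for graphs or clique expansions. They arise because the Z-eigenvalue problem compares an energy of degree $k$ with a norm of degree two. If a vector is nearly flat around a vertex, a perturbation at that vertex gains norm faster than it costs energy. So a minimizer must oscillate near every vertex. Theorem 2.5 turns this observation into an $\ell_1$ lower bound, and the orthogonality constraint forces each sign to carry half of the resulting mass.

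Several tools are borrowed. Minimality was used in a related way by Parini and Weth [15] to prove unique continuation for sublinear Neumann problems. Testing an equation against truncations of its solution is standard in nonlinear elliptic theory [4], and the test function of Appendix A comes from Picone's identity [3]. Our extremal hypergraphs are lopsided dumbbells. Symmetric dumbbells are known to minimize the normalized spectral gap of graphs asymptotically [2].

Section 2 derives the basic inequalities for local minimizers. Section 3 proves the lower bounds, and section 4 constructs the matching hypergraphs. Section 5 states what remains open. Two proofs for bounded degrees are given in the appendices.

## 2. The sign partition of a Fiedler vector.

### 2.1. Preliminary and motivation.

Throughout, $k\ge4$ is even and $G=(V,E,\mathbf w)$ is a connected $k$-uniform hypergraph with $n\ge k$ vertices and positive edge weights $w_e$. Edges are not repeated, and $G$ is *unweighted* if all weights equal one. The degree of a vertex is $d_i=\sum_{e\ni i}w_e$, and $\delta_i=d_i^{1/k}$. For $X\subseteq V$, let $\operatorname{vol}X=\sum_{i\in X}d_i$, and let $\operatorname{cut}(X)$ be the total weight of the edges meeting both $X$ and $V\setminus X$. The Cheeger constant is
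$$h_G=\min\left\{\frac{\operatorname{cut}(X)}{\operatorname{vol}X}:0<\operatorname{vol}X\le\tfrac12\operatorname{vol}V\right\}\le1 .$$
We write $a\lesssim a'$ if $a\le Ca'$, where $C$ depends only on $k$ unless stated otherwise. We write $a\asymp a'$ if $a\lesssim a'\lesssim a$.

For $g\in\mathbb R^V$ and $e\in E$, let $\bar g_e$ be the mean of $g$ on $e$, and let $\omega_e(g)=\max_eg-\min_eg$. Define
$$\mathcal E(g)=\sum_{e\in E}w_e\sum_{i\in e}(g_i-\bar g_e)^k\asymp\sum_{e\in E}w_e\,\omega_e(g)^k. \tag{1}$$
The normalized Laplacian tensor of [7] is the symmetric tensor $\widetilde{\mathcal L}$ with $\widetilde{\mathcal L}\mathbf x^k=\sigma\mathcal E(g)$, where $g_i=x_i/\delta_i$ and $\sigma=k^k/((k-1)^k+k-1)$. By [7, Theorem 2.6], the Fiedler vectors of $G$ are the global minimizers of
$$\min\ \widetilde{\mathcal L}\mathbf x^k\quad\text{s.t.}\quad\mathbf x^\top\mathbf x=1,\quad\mathbf x^\top\boldsymbol\delta=0. \tag{2}$$

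**DEFINITION 2.1.** *A local Fiedler vector of $G$ is a local minimizer of* (2). *The balance of a vector $\mathbf x$ is*
$$b(\mathbf x)=\min\big(|\{i:x_i>0\}|,\ |\{i:x_i<0\}|\big).$$

Zero entries are counted on neither side, so a lower bound on $b(\mathbf x)$ applies however they are assigned.

We first look at the matrix method. The clique expansion of $G$ is the graph in which a pair of vertices has the total weight of the edges containing it. We use its normalized Laplacian matrix [8]. The next two examples are also valid for $k=2$.

*Example 1.* Let $V=K\cup B$ with $|K|=k$ and $|B|=p$ large. The set $K$ is an edge of weight one. Every $k$-subset of $B$ is an edge of weight $1/\binom{p-1}{k-1}$. Every set of one vertex of $K$ and $k-1$ vertices of $B$ is an edge of weight $\varepsilon/\binom p{k-1}$, where $0<\varepsilon<1$. All degrees lie in $[1,2]$, and $\operatorname{cut}(K)/\operatorname{vol}K=\varepsilon/(1+\varepsilon)$.

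Let $X\ne K$ be nonempty with at most half of the volume. Then $|X\cap B|\le2p/3$, so at least a third of the edges inside $B$ at each vertex of $X\cap B$ are cut. If $X\cap B=\emptyset$, the edge $K$ is cut. In both cases $\operatorname{cut}(X)\gtrsim\operatorname{vol}X$. Hence, for a small fixed $\varepsilon$, only the partition $(K,B)$ attains $h_G$.

In the clique expansion, zero-sum vectors supported on $K$ or on $B$ are eigenvectors with eigenvalues greater than one. The remaining nonzero eigenvalue is $\varepsilon/(1+\varepsilon)+O(1/p)<1$, and its eigenvector is constant on $K$ and on $B$. So the matrix Fiedler vector has balance $k$, although $h_G$ does not depend on $p$.

*Example 2.* Take an unweighted complete $k$-uniform hypergraph on $p>k$ vertices and add an edge that meets it in one vertex. The clique expansion has two nonadjacent vertices, so its second eigenvalue is at most one. Zero-sum vectors supported on the $p-1$ vertices outside the added edge are eigenvectors with eigenvalue greater than one. Hence every matrix Fiedler vector is constant on these vertices and has balance at most $k$.

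### 2.2. Optimality conditions.

Let $\mathbf x$ be a local Fiedler vector. Since $G$ is connected, $\lambda=\widetilde{\mathcal L}\mathbf x^k$ is positive. We call the vector $f$ with entries
$$f_i=(\sigma/\lambda)^{1/(k-2)}\,x_i/\delta_i$$
the *potential* of $\mathbf x$. It has the same signs as $\mathbf x$, and
$$\sum_i\delta_i^2f_i=0,\qquad \mathcal E(f)=\sum_i\delta_i^2f_i^2=(\sigma/\lambda)^{2/(k-2)}=:Q. \tag{3}$$
Since $-f$ is the potential of $-\mathbf x$, every statement about $f$ also applies to $-f$. We abbreviate $\omega_e=\omega_e(f)$ and, for $i\in e$, put
$$F_{e,i}=(f_i-\bar f_e)^{k-1}-\frac1k\sum_{j\in e}(f_j-\bar f_e)^{k-1}.$$
We also use
$$\operatorname{Var}(g)=\min_{c\in\mathbb R}\sum_i\delta_i^2(g_i-c)^2=\sum_i\delta_i^2g_i^2-\frac{(\sum_i\delta_i^2g_i)^2}{\sum_i\delta_i^2}.$$
Both $\mathcal E$ and $\operatorname{Var}$ are homogeneous and invariant under adding constants. Therefore $f$ is a local minimizer of $\mathcal E/\operatorname{Var}^{k/2}$ among nonconstant vectors. It is a global minimizer if $\mathbf x$ is a Fiedler vector.

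**LEMMA 2.2.** *For every vertex $i$,*
$$\sum_{e\ni i}w_eF_{e,i}=\delta_i^2f_i \tag{4}$$
*and*
$$\sum_{e\ni i}w_e\,\omega_e^{k-1}\gtrsim\delta_i. \tag{5}$$

*Proof.* For $g$ near $f$, minimality and convexity of $t\mapsto t^{k/2}$ give
$$\mathcal E(g)\ge Q\left(\frac{\operatorname{Var}(g)}Q\right)^{k/2}\ge Q+\frac k2\big(\operatorname{Var}(g)-Q\big).$$
So $f$ is an unconstrained local minimizer of $J=\mathcal E/k-\operatorname{Var}/2$. By (3), the equation $\partial_iJ(f)=0$ is (4). The inequality $\partial_i^2J(f)\ge0$ reads
$$(k-1)\sum_{e\ni i}w_e\sum_{j\in e}(f_j-\bar f_e)^{k-2}\Big(\mathbf 1_{j=i}-\frac1k\Big)^2\ge\delta_i^2\Big(1-\frac{\delta_i^2}{\sum_j\delta_j^2}\Big).$$
The left side is at most $k\sum_{e\ni i}w_e\omega_e^{k-2}$. The right side is at least $\delta_i^2/2$, because $\sum_{j\ne i}\delta_j^2\ge(\sum_{j\ne i}d_j)^{2/k}\ge\delta_i^2$. Jensen's inequality with weights $w_e/d_i$ now yields
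$$\sum_{e\ni i}w_e\omega_e^{k-1}\ge d_i\Big(\frac{\delta_i^2}{2kd_i}\Big)^{\frac{k-1}{k-2}}=(2k)^{-\frac{k-1}{k-2}}\,\delta_i.\qquad∎$$

Multiplying (4) by $g_i$ and summing, we obtain
$$\sum_{e}w_e\sum_{i\in e}F_{e,i}\,g_i=\sum_i\delta_i^2f_ig_i\qquad\text{for all }g\in\mathbb R^V. \tag{6}$$
The next lemma estimates the contribution of one edge. Let $\kappa=2^{2-k}/k$.

**LEMMA 2.3.** *For every edge $e$, the following assertions hold.*

(a) $|F_{e,i}|\le\omega_e^{k-1}$ *for $i\in e$.*

(b) *If $g$ is a nondecreasing function of $f$ on $e$, then $\sum_{i\in e}F_{e,i}g_i\ge\kappa\,\omega_e^{k-1}\omega_e(g)$.*

(c) $F_{e,i}\le-\frac\kappa2\omega_e^{k-1}+C(f_i-\min_ef)^{k-1}$ *for $i\in e$, where $C$ depends only on $k$.*

*Proof.* Put $u_i=(f_i-\bar f_e)^{k-1}$, which increases with $f_i$. Then $F_{e,i}=\frac1k\sum_{j\in e}(u_i-u_j)$, and
$$\max_eu-\min_eu=(\max_ef-\bar f_e)^{k-1}+(\bar f_e-\min_ef)^{k-1}\in\big[2^{2-k}\omega_e^{k-1},\ \omega_e^{k-1}\big].$$
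This gives (a). For (b), write
$$\sum_{i\in e}F_{e,i}g_i=\frac1k\sum_{\{i,j\}\subseteq e}(u_i-u_j)(g_i-g_j).$$
All terms are nonnegative, and we keep the one formed by a maximizer and a minimizer of $f$ on $e$.

For (c), let $j$ minimize $f$ on $e$. Then $F_{e,j}\le-\kappa\omega_e^{k-1}$. By the mean value theorem,
$$F_{e,i}-F_{e,j}=u_i-u_j\le(k-1)\,\omega_e^{k-2}(f_i-f_j).$$
Young's inequality bounds the last expression by $\frac\kappa2\omega_e^{k-1}+C(f_i-f_j)^{k-1}$. ∎

### 2.3. The flux.

By (3), the two signs carry equal mass. We call this mass the *flux*:
$$\Phi=\sum_{f_i>0}\delta_i^2f_i=\sum_{f_i<0}\delta_i^2|f_i|.$$
For $t\in\mathbb R$, let $E_t=\{e\in E:\min_ef\le t\le\max_ef\}$.

**LEMMA 2.4.** *If $g$ is a nondecreasing function of $f$ with values in an interval of length $\tau$, then*
$$\sum_ew_e\,\omega_e^{k-1}\omega_e(g)\le\tau\Phi/\kappa. \tag{7}$$
*In particular, for every $t$,*
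$$\sum_{e\in E_t}w_e\,\omega_e^{k-1}\le2\Phi/\kappa. \tag{8}$$

*Proof.* The right side of (6) is at most $\Phi(\max g-\min g)$, so (7) follows from Lemma 2.3(b). For (8), take $g_i=\operatorname{sign}(f_i-t)$. Every $e\in E_t$ with $\omega_e>0$ then has $\omega_e(g)\ge1$. ∎

We now show that the flux is large, with no assumption on weights or degrees. Let $\Lambda=\sum_i\delta_i$.

**THEOREM 2.5.** *Every local Fiedler vector satisfies $\Phi\gtrsim\Lambda$. Equivalently,*
$$\sum_i\delta_i|x_i|\gtrsim\lambda^{1/(k-2)}\sum_i\delta_i .$$

*Proof.* Split the left side of (5) as $S_i+T_i$, where $S_i$ collects the edges in $E_0$. Suppose that $f_i\ge0$. An edge $e\ni i$ outside $E_0$ has $\min_ef>0$, and so $f_i-\min_ef\le f_i$. In (4), we apply Lemma 2.3(a) to the edges in $E_0$ and Lemma 2.3(c) to the others. This gives
$$0\le\delta_i^2f_i\le S_i-\frac\kappa2T_i+Cd_if_i^{k-1}.$$
Combining this with (5), we get
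$$\delta_i\lesssim S_i+T_i\lesssim S_i+\delta_i(\delta_i|f_i|)^{k-1}.$$
The same bound holds when $f_i<0$, by passing to $-f$. Consequently,
$$\delta_i\lesssim S_i+\delta_i^2|f_i|.$$
Indeed, this is trivial if $\delta_i|f_i|\ge1$, and otherwise it follows from the preceding bound. We sum over $i$. Each edge of $E_0$ is counted $k$ times, so (8) gives $\Lambda\lesssim\Phi$. ∎

## 3. Lower bounds on the balance.

In this section, $N=\{i:f_i<0\}$ and $s=|N|\ge1$. By symmetry, it suffices to bound $s$ from below. We do so by showing that a small set cannot carry a large flux.

### 3.1. Weighted hypergraphs.

We need the hypergraph form of a standard inequality; see [14, 6] for graphs.

**LEMMA 3.1.** *Let $u\ge0$ be a vector on the vertices of a $k$-uniform hypergraph, and let $h>0$. Suppose that $\operatorname{cut}(X)\ge h\operatorname{vol}X$ for every subset $X$ of the support of $u$. Then*
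$$(h/k)^k\sum_id_iu_i^k\le\sum_ew_e\,\omega_e(u)^k.$$

*Proof.* Let $U=\sum_id_iu_i^k$. Integrate the hypothesis for $X=\{i:u_i^k>t\}$ over $t>0$, and apply Hölder's inequality:
$$hU\le\sum_ew_e\omega_e(u^k)\le k\sum_ew_e\omega_e(u)\max_eu^{k-1}\le k\Big(\sum_ew_e\omega_e(u)^k\Big)^{1/k}U^{1-1/k}.\qquad∎$$

**THEOREM 3.2.** *Let $k\ge4$ be even, and let $G$ be a connected weighted $k$-uniform hypergraph. Every local Fiedler vector $\mathbf x$ satisfies*
$$b(\mathbf x)\gtrsim\frac{d_{\min}}{d_{\max}}\;h_G^{k/(k-2)}\,n.$$

*Proof.* If $\operatorname{vol}N>\frac12\operatorname{vol}V$, then $sd_{\max}\ge nd_{\min}/2$, which suffices since $h_G\le1$. Otherwise, put $u_i=\max(-f_i,0)$ and $U=\sum_i(\delta_iu_i)^k$. Note that $\omega_e(u)\le\omega_e$. We use Lemma 3.1, then (6) and Lemma 2.3(b) with $g=-u$, and finally Hölder's inequality:
$$h_G^kU\lesssim\sum_ew_e\omega_e^{k-1}\omega_e(u)\lesssim\sum_i(\delta_iu_i)^2\le s^{1-2/k}U^{2/k}.$$
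Hence $U^{1/k}\lesssim h_G^{-k/(k-2)}s^{1/k}$. By Theorem 2.5,
$$nd_{\min}^{1/k}\lesssim\Phi=\sum_i\delta_i^2u_i\le d_{\max}^{1/k}s^{1-1/k}U^{1/k}\lesssim d_{\max}^{1/k}\,h_G^{-k/(k-2)}\,s.$$
The theorem follows because $(d_{\min}/d_{\max})^{1/k}\ge d_{\min}/d_{\max}$. ∎

In Example 1 with $\varepsilon$ fixed, both parts of the tensor partition therefore have linear size, while the clique expansion isolates $k$ vertices. This also limits the link with the Cheeger constant in [7, Theorem 2.8]. The tensor partition may differ from the unique partition attaining $h_G$ at a constant fraction of the vertices.

### 3.2. Unweighted hypergraphs.

Let $G$ be unweighted. Every edge lies in some $E_t$, so (8) gives $\omega_e\lesssim\Phi^{1/(k-1)}$. A shortest path from a vertex of $N$ to $V\setminus N$ has at most $s$ edges. Hence
$$|f_i|\lesssim s\,\Phi^{1/(k-1)}\qquad\text{for }i\in N. \tag{9}$$
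Define
$$\beta=\frac{k(k-2)}{2(k-1)(2k-1)},\qquad\text{so that}\qquad\frac1\beta=\Big(4-\frac2k\Big)\frac{k-1}{k-2}>4.$$

**THEOREM 3.3.** *Let $k\ge4$ be even, and let $G$ be a connected unweighted $k$-uniform hypergraph. Every local Fiedler vector $\mathbf x$ satisfies*
$$b(\mathbf x)\gtrsim\Lambda^\beta\ge n^\beta.$$

*Proof.* Let $N_1=\{i\in N:d_i\le2s^{k-1}\}$ and $N_2=N\setminus N_1$. By (9),
$$\sum_{i\in N_1}\delta_i^2|f_i|\lesssim s\cdot s^{2(k-1)/k}\cdot s\,\Phi^{\frac1{k-1}}=s^{4-2/k}\,\Phi^{\frac1{k-1}}.$$
At most $s^{k-1}$ edges at a given vertex lie inside $N$. So at least half of the edges at a vertex $i\in N_2$ meet $V\setminus N$. These edges belong to $E_0$ and satisfy $\omega_e\ge|f_i|$. By (8), $\sum_{i\in N_2}d_i|f_i|^{k-1}\lesssim\Phi$. Hölder's inequality gives
$$\sum_{i\in N_2}\delta_i^2|f_i|=\sum_{i\in N_2}\big(d_i|f_i|^{k-1}\big)^{\frac1{k-1}}\delta_i^{\frac{k-2}{k-1}}\lesssim\Phi^{\frac1{k-1}}\Big(\sum_{i\in N}\delta_i\Big)^{\frac{k-2}{k-1}}.$$
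The sums over $N_1$ and $N_2$ add up to $\Phi$. Let $m=|E|$, so that $\sum_id_i=km$. Solving for $\Phi$ and using Theorem 2.5, we obtain
$$\Lambda\lesssim\Phi\lesssim s^{1/\beta}+\sum_{i\in N}\delta_i\le s^{1/\beta}+s^{1-1/k}(km)^{1/k}. \tag{10}$$

Next, we bound $m$ in terms of $\Lambda$. Fewer than $m^{1/k}$ vertices have degree greater than $D=km^{1-1/k}$, and they contain at most $m/k!\le m/2$ edges. So the degrees of the other vertices sum to at least $m/2$. For each of those vertices, $\delta_i\ge d_iD^{1/k-1}$. Therefore
$$\Lambda\ge\frac m2D^{1/k-1}\gtrsim m^{(2k-1)/k^2}.$$
Substituting this in (10) yields
$$\Lambda\lesssim s^{1/\beta}+s^{(k-1)/k}\Lambda^{k/(2k-1)}.$$
If the first term is the larger, then $\Lambda\lesssim s^{1/\beta}$. Otherwise $\Lambda\lesssim s^{(2k-1)/k}\le s^{1/\beta}$. Finally, $\Lambda\ge n$ because all degrees are at least one. ∎

Bounded degrees force a larger exponent.

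**THEOREM 3.4.** *Let $k\ge4$ be even, and let $G$ be a connected unweighted $k$-uniform hypergraph with degrees at most $\Delta$. Every local Fiedler vector $\mathbf x$ satisfies*
$$b(\mathbf x)\ge c\,n^{(k-1)/(2k-1)},$$
*where $c>0$ depends only on $k$ and $\Delta$.*

*Proof.* See Appendix A. ∎

*Remark.* Local minimality is needed in these theorems. If two vertices $i,j$ lie in the same edge and in no other edge, then $(\mathbf e_i-\mathbf e_j)/\sqrt2$ is a Z-eigenvector of $\widetilde{\mathcal L}$ with balance one.

Moreover, no bound that grows with $n$ alone holds for arbitrary weights. Take a connected hypergraph and a disjoint single edge, and join them by an edge of weight $\varepsilon$ on the existing vertices. As $\varepsilon\to0$, the Fiedler vectors approach those of the disconnected hypergraph, whose signs separate its two components. So the balance is $k$ for small $\varepsilon$.

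## 4. Extremal hypergraphs.

A *dumbbell* consists of two disjoint connected $k$-uniform hypergraphs, the *head* $H$ and the *body* $B$, joined by a *neck* of length $\ell$. The neck has edges $e_1,\dots,e_\ell$ of weight one. The edge $e_j$ consists of $v_{j-1}$, $v_j$, and $k-2$ new vertices of degree one. Here $v_0\in B$, $v_\ell\in H$, and $v_1,\dots,v_{\ell-1}$ are new. We use $H$ and $B$ also for the vertex sets, and we compute $\delta_i$ in the whole dumbbell.

We say that a hypergraph has *width at most $\rho$* if every vector $g$ on its vertices satisfies
$$\max g-\min g\le\rho^{1-1/k}\Big(\sum_ew_e\omega_e(g)^k\Big)^{1/k}.$$
By Hölder's inequality along a path, an unweighted hypergraph of diameter $\rho$ has width at most $\rho$. The following lemma shows that the body of a dumbbell carries a large flux.

**LEMMA 4.1.** *There is a constant $A\ge1$, depending only on $k$, with the following property. Let $G$ be a dumbbell and $M=\sum_{i\in H}\delta_i^2$. Suppose that $A\ell\le M\le\sum_{i\in B}\delta_i^2$, that $H$ has width at most $\ell/A$, and that $B$ has width at most $\ell$. Then the potential of every Fiedler vector satisfies*
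$$(M\ell)^{\frac{k-1}{k-2}}\lesssim\Phi\le2\sum_{i\in B}\delta_i^2|f_i|. \tag{11}$$

*Proof.* The implied constants in this proof do not depend on $A$. Let $g$ equal $0$ on $B$, $1$ on $H$, and $j/\ell$ on $e_j\setminus\{v_{j-1}\}$. Then $\mathcal E(g)\le k\ell^{1-k}$ and $\operatorname{Var}(g)\ge M/2$. Global minimality and (3) give $Q^{1-k/2}\lesssim\ell^{1-k}M^{-k/2}$. With $t=(Q/M)^{1/2}$, this can be written in the two forms
$$Q^{1/k}\lesssim t\,\ell^{1/k-1}\qquad\text{and}\qquad t^{k-2}\gtrsim M\ell^{k-1}. \tag{12}$$

By (1) and (3), $\sum_ew_e\omega_e^k\lesssim Q$. The neck has width at most $\ell$. Hence (12) shows that $f$ varies by $O(t)$ on the body and on the neck, and by $O(A^{1/k-1}t)$ on the head. Since $f$ takes both signs, $\|f\|_\infty\lesssim t$. From $Mt^2=Q\le2\Phi\|f\|_\infty$ we get $\Phi\gtrsim Mt$. Together with (12), this proves the first inequality in (11).

For the second, we may assume $f_{v_\ell}\le0$. Then the head contributes $O(A^{1/k-1}Mt)$ to the sum $\Phi=\sum_{f_i>0}\delta_i^2f_i$. There are at most $k\ell$ vertices outside $H\cup B$, each of degree at most two. They contribute $O(\ell t)=O(Mt/A)$. Since $Mt\lesssim\Phi$, these contributions total at most $\Phi/2$ when $A$ is large enough. The remainder comes from the body. ∎

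In each construction below, all but $O(\ell)$ entries of every Fiedler vector have the same strict sign. Thus the treatment of zero entries plays no role.

### 4.1. A sunflower body.

**THEOREM 4.2.** *For every even $k\ge4$, there are connected unweighted $k$-uniform hypergraphs with $n\to\infty$ all of whose Fiedler vectors satisfy $b(\mathbf x)\lesssim n^\beta$.*

*Proof.* Let $H$ be the complete $k$-uniform hypergraph on $\ell$ vertices, so that $M\asymp\ell^{3-2/k}$. Let $B$ consist of $p=\lfloor\varepsilon\ell^{1/\beta}\rfloor$ edges that contain $v_0$ and are otherwise disjoint. The constant $\varepsilon>0$ will depend only on $k$, and implied constants are independent of it until it is fixed. The widths of $H$ and $B$ are at most two, and $\sum_{i\in B}\delta_i^2\asymp p$. Since $1/\beta>4$, Lemma 4.1 applies for large $\ell$ and gives $\Phi\gtrsim\ell^{1/\beta}$.

Let $e$ be an edge of $B$. The maximum or the minimum of $f$ on $e$ is attained at a vertex $i\ne v_0$. This vertex has degree one, so $F_{e,i}=f_i$ by (4). Lemma 2.3(c), applied to $f$ or $-f$, gives
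$$\frac\kappa2\omega_e^{k-1}\le|f_i|\le|f_{v_0}|+\omega_e.$$
Therefore
$$\omega_e<|f_{v_0}|\qquad\text{or}\qquad\omega_e\le C_0:=(4/\kappa)^{1/(k-2)}. \tag{13}$$

If $|f_{v_0}|\le C_0$, then $|f_i|\le2C_0$ throughout $B$. In that case (11) gives $\ell^{1/\beta}\lesssim\Phi\lesssim p\le\varepsilon\ell^{1/\beta}$. We fix $\varepsilon$ small enough to make this impossible. So $|f_{v_0}|>C_0$, and (13) yields $\omega_e<|f_{v_0}|$ for every edge of $B$. Hence $f$ has one strict sign on $B$, and $b(\mathbf x)\le|V\setminus B|\le k\ell$. Since $n\asymp\ell^{1/\beta}$, the theorem follows. ∎

### 4.2. A complete body.

The remaining constructions use expanders. There is an absolute constant $c>0$ such that, for every large even $r$, some cubic graph on $r$ vertices has at least $c|X|$ edges leaving every set $X$ of at most $r/2$ vertices [5]. Add $k-2$ new vertices to each of its edges, and call the resulting unweighted hypergraph $\Gamma_r$. It has $\Theta(r)$ vertices, degrees at most three, and diameter $O(\log r)$. Moreover,
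$$\operatorname{cut}(X)\gtrsim\min(|X|,|\Gamma_r\setminus X|). \tag{14}$$
To see this, pass to the complement if necessary, so that $X$ contains $q\le r/2$ original vertices. Then $\operatorname{cut}(X)\ge cq$ and $|X|\le q+(k-2)(3q+\operatorname{cut}(X))$.

From now on, the head is $H=\Gamma_r$ with $r=2\lceil A\rceil\ell$. Then $A\ell\le M\lesssim\ell$, and $H$ has width $O(\log\ell)$. For large $\ell$ and any body meeting the hypotheses of Lemma 4.1, we get
$$\Phi\gtrsim\ell^{2(k-1)/(k-2)}. \tag{15}$$

**THEOREM 4.3.** *For every even $k\ge4$, there are connected weighted $k$-uniform hypergraphs with degrees in $[1,4]$, $n\to\infty$, and $h_G\to0$, all of whose Fiedler vectors satisfy $b(\mathbf x)\lesssim h_G^{k/(k-2)}n$. Hence the exponent in Theorem 3.2 cannot be decreased.*

*Proof.* Let $B$ be the complete $k$-uniform hypergraph on $p=\lfloor\varepsilon\ell^{2(k-1)/(k-2)}\rfloor$ vertices, with all weights equal to $1/\binom{p-1}{k-1}$. Again, implied constants are independent of $\varepsilon$ until it is fixed.

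Let $g$ be a vector on $B$ with median $\mu$, and let $i\in B$. At least half of the edges of $B$ at $i$ satisfy $\min_eg\le\mu\le\max_eg$. Denoting the sum over these edges by $\sum'$, we have
$$|g_i-\mu|^q\le2\sum\nolimits'_{e\ni i}w_e\,\omega_e(g)^q\qquad\text{for }q=k-1,\ k. \tag{16}$$
The case $q=k$ shows that $B$ has bounded width. So Lemma 4.1 applies for large $\ell$, and (15) gives $p/\Phi\lesssim\varepsilon$.

Now let $\mu$ be a median of $f$ on $B$. Summing (16) with $q=k-1$ and using (8), we get
$$\sum_{i\in B}|f_i-\mu|^{k-1}\lesssim\Phi. \tag{17}$$
By (11) and Hölder's inequality,
$$\Phi\lesssim p|\mu|+\sum_{i\in B}|f_i-\mu|\lesssim p|\mu|+\Phi\,(p/\Phi)^{\frac{k-2}{k-1}}. \tag{18}$$
For small $\varepsilon$, it follows that $|\mu|\gtrsim\Phi/p\gtrsim1/\varepsilon$. We may assume $\mu>0$.

Suppose that $f_i\le0$ for some $i\in B\setminus\{v_0\}$, and put $y=\mu-f_i\ge\max(\mu,|f_i|)$. For every edge $e\ni i$,
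$$(f_i-\min_ef)^{k-1}\le\sum_{j\in e\setminus\{i\}}|f_j-\mu|^{k-1}.$$
The edges containing $i$ and another given vertex of $B$ have total weight $(k-1)/(p-1)$. Thus (4), Lemma 2.3(c), (16), and (17) give
$$-y\le f_i=\sum_{e\ni i}w_eF_{e,i}\le-\frac\kappa4y^{k-1}+O(\Phi/p).$$
Since $\Phi/p\lesssim\mu\le y$, we obtain $y\lesssim1$. This contradicts $y\gtrsim1/\varepsilon$ once $\varepsilon$ is fixed small enough. So $f$ is positive on $B\setminus\{v_0\}$, and $b(\mathbf x)\lesssim\ell$.

It remains to estimate $h_G$. The set $H$ shows that $h_G\lesssim1/\ell$. Conversely, let $X\neq\emptyset$ have at most half of the volume. Then $|X\cap B|\le2p/3$ for large $\ell$, and the edges of $B$ contribute at least $|X\cap B|/(3k)$ to the cut. If $X\cap B=\emptyset$, an edge of weight one is cut. Hence $\operatorname{cut}(X)\gtrsim1+|X\cap B|$, while $\operatorname{vol}X\lesssim\ell+|X\cap B|$. So $h_G\asymp1/\ell$. Since $n\asymp\ell^{2(k-1)/(k-2)}$, we conclude that $h_G^{k/(k-2)}n\asymp\ell$. ∎

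### 4.3. An expander body.

Taking a second, larger expander as the body shows that Theorem 3.4 is sharp for every fixed $\Delta\ge4$.

**THEOREM 4.4.** *For every even $k\ge4$, there are connected unweighted $k$-uniform hypergraphs with degrees at most four and $n\to\infty$, all of whose Fiedler vectors satisfy $b(\mathbf x)\lesssim n^{(k-1)/(2k-1)}$.*

*Proof.* See Appendix B. ∎

## 5. Conclusion.

For even $k\ge4$, we have found the optimal balance exponent of the tensor sign partition in three classes of connected hypergraphs: unweighted ones, unweighted ones of bounded degree, and weighted ones with comparable degrees. The lower bounds need only local minimality. They therefore cover every run of the trust region method of [7] that converges to a local minimizer, but not runs that converge to a saddle point.

We have not optimized the dependence on $k$, or the factor $d_{\min}/d_{\max}$ in Theorem 3.2. The sharp interpolation between Theorems 3.3 and 3.4, when the maximum degree grows with $n$, remains open.

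## Appendix A. Proof of Theorem 3.4.

Implied constants in this appendix may depend on $k$ and $\Delta$. Let $N$ and $s$ be as in section 3.

First, every vertex $i$ with $f_i=0$ shares an edge with a vertex of $N$. Otherwise $i$ minimizes $f$ on each of its edges. Then (4) and Lemma 2.3(c) give $0\le-\frac\kappa2\sum_{e\ni i}\omega_e^{k-1}$, contrary to (5). So only $O(s)$ vertices have $f_i\le0$.

Let $I$ be the set of vertices $i$ such that $f$ is positive on every edge containing $i$. Then $|V\setminus I|\lesssim s$. If $|I|<n/2$, then $s\gtrsim n$ and we are done. Assume that $|I|\ge n/2$.

We apply (6) with $g_i=f_i^{1-k}$ for $i\in I$ and $g_i=0$ otherwise. An edge disjoint from $I$ contributes zero to the left side. On an edge inside $I$, the vector $-g$ is an increasing function of $f$, so the contribution is nonpositive by Lemma 2.3(b). There remain $O(s)$ edges meeting both $I$ and $V\setminus I$. On such an edge $f$ is positive, so Lemma 2.3(c) gives $F_{e,i}g_i\le C$ for $i\in e\cap I$. Since $\delta_i\ge1$, we obtain
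$$\sum_{i\in I}f_i^{2-k}\lesssim s.$$
Also $\sum_{i\in I}f_i\le\Phi$. By Jensen's inequality, the left side above is at least $|I|^{k-1}\Phi^{2-k}$. Hence $n^{k-1}\lesssim s\,\Phi^{k-2}$.

Finally, (9) and the degree bound give $\Phi\lesssim s^2\Phi^{1/(k-1)}$, that is, $\Phi^{k-2}\lesssim s^{2k-2}$. Therefore $n^{k-1}\lesssim s^{2k-1}$. ∎

## Appendix B. Proof of Theorem 4.4.

Use the head of section 4.2 and the body $B=\Gamma_p$, where $p$ is even and $p\asymp\ell^{(2k-1)/(k-1)}$. All degrees are at most four, and $n\asymp p$. The body has width $O(\log\ell)$, so Lemma 4.1 and (15) apply for large $\ell$. Since
$$\frac{2k-1}{k-1}=2+\frac1{k-1}<2+\frac2{k-2}=\frac{2(k-1)}{k-2},$$
we have $p/\Phi\to0$ as $\ell\to\infty$, uniformly over the Fiedler vectors.

Let $\mu$ be a median of $f$ on $B$. For $\tau>0$, let $\nu(\tau)$ count the vertices $i\in B$ with $|f_i-\mu|\ge\tau$. The vector $u_i=\min(\max(f_i-\mu,0),\tau)$ is nonzero on at most half of $B$. By (14), Lemma 3.1 applies to the hypergraph $B$ with $h\gtrsim1$. Together with (7), it gives
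$$\sum_{i\in B}u_i^k\lesssim\sum_{e\in E}\omega_e(u)^k\le\sum_{e\in E}\omega_e^{k-1}\omega_e(u)\lesssim\tau\Phi.$$
The same argument applies to $-f$. Hence
$$\nu(\tau)\lesssim\min(p,\ \Phi\,\tau^{1-k}). \tag{19}$$
Integrating (19), with the integral split at $\tau=(\Phi/p)^{1/(k-1)}$, we find
$$\sum_{i\in B}|f_i-\mu|=\int_0^\infty\nu(\tau)\,d\tau\lesssim\Phi\,(p/\Phi)^{\frac{k-2}{k-1}}.$$
So (18) holds here as well, and $|\mu|\gtrsim\Phi/p$ for large $\ell$. By (19) and (15), the number of vertices of $B$ at which $f$ does not have the strict sign of $\mu$ is at most
$$\nu(|\mu|)\lesssim\frac{p^{k-1}}{\Phi^{k-2}}\lesssim\frac{\ell^{2k-1}}{\ell^{2k-2}}=\ell.$$
There are $O(\ell)$ vertices outside $B$. Therefore $b(\mathbf x)\lesssim\ell\asymp n^{(k-1)/(2k-1)}$. ∎
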